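\documentclass[11pt,a4paper]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm,algorithm,algorithmic,cite}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\B}{\mathbb{B}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dist}{\operatorname{dist}}

\title{Stochastic variance reduction in fixed dimension:\\
$\widetilde\Theta(\sqrt d)$ passes are necessary and sufficient}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Variance reduction is a standard way to minimize the average of $N$ loss functions, and it is often used when $N$ far exceeds the dimension $d$. Its known optimality among all randomized algorithms, however, requires $d$ to be at least of order $N$. This paper determines the complexity when $N$ exceeds a polynomial in $d$. We propose an interior-point version of the stochastic variance reduced gradient algorithm that minimizes any Lipschitz convex finite sum with $\widetilde O(N\sqrt d+\mathrm{poly}(d))$ subgradient evaluations, with polylogarithmic dependence on the accuracy. This improves on the $\widetilde O(Nd)$ bound of cutting-plane methods. We also prove that every randomized algorithm needs $\widetilde\Omega(N\sqrt d)$ evaluations. For smooth, strongly convex losses with condition number $\kappa$, the optimal number of passes over the data is $\widetilde\Theta(\min\{1+\sqrt{\kappa/N},\sqrt d\})$. This holds globally in Euclidean space and locally on every Riemannian manifold.
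\end{abstract}

\section{Introduction}

Many estimation problems take the form
\begin{equation}\label{prob}
\min_w\ f(w):=\frac1N\sum_{n=1}^N f_n(w),
\end{equation}
where $w$ ranges over a $d$-dimensional space and $f_n$ is the loss of one sample. We call $N$ evaluations of component gradients a \emph{pass}. When $N$ is large, the basic question is how many passes an accurate solution requires.

For smooth, strongly convex problems with condition number $\kappa$, the stochastic variance reduced gradient (SVRG) algorithm \cite{JZ} and its relatives \cite{SAG,SAGA} need $\widetilde O(1+\kappa/N)$ passes. Acceleration reduces this to $\widetilde O(1+\sqrt{\kappa/N})$ \cite{Katyusha,LZ}. Here, a tilde hides powers of logarithms of the problem parameters, including the accuracy $\varepsilon$. Woodworth and Srebro \cite{WS} proved that the accelerated bound is optimal, using instances whose dimension is at least of order $N$. The dimension-free lower bound of Arjevani and Shamir \cite{AS} concerns a restricted class of algorithms.

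Sato, Kasai, and Mishra \cite{SKM} extended SVRG to Riemannian manifolds with retraction and vector transport, and they proved linear convergence in a small neighborhood of a nondegenerate minimizer; see also \cite{ZRS,DMR}. Their centroid experiment has $N=1000$ and $d=6$, and their principal component analysis experiment has $N=10000$ and $d=75$. For such proportions, the lower bound of \cite{WS} does not apply. Indeed, in Euclidean space, a cutting-plane method \cite{Vaidya} needs only $\widetilde O(d)$ passes, whatever the conditioning. Fewer passes are known to suffice under additional structure, for example for linear programs \cite{LS}, generalized linear models \cite{JLLS}, and losses that depend on few coordinates \cite{Dong}. For general convex losses, we know of no earlier improvement on $\widetilde O(d)$ passes with polylogarithmic dependence on the accuracy and the conditioning.

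This paper settles the question, up to logarithmic factors, when $N$ exceeds a fixed polynomial in $d$.
\begin{enumerate}
\item Every Lipschitz convex finite sum can be minimized with $\widetilde O(N\sqrt d+\mathrm{poly}(d))$ evaluations (Theorem~\ref{thm:upper}). Neither smoothness nor strong convexity is needed.
\item Every randomized algorithm needs $\widetilde\Omega(N\sqrt d)$ evaluations, even for smooth, strongly convex losses and even with proximal oracles (Theorem~\ref{thm:lower}).
\item For condition number $\kappa$, the optimal number of passes is
\begin{equation}\label{law}
\widetilde\Theta\left(\min\left\{1+\sqrt{\kappa/N},\ \sqrt d\right\}\right),
\end{equation}
both in Euclidean space and in sufficiently small neighborhoods of any Riemannian manifold (Theorem~\ref{thm:local}).
\end{enumerate}

The algorithm combines the control variates of SVRG with constraint sampling in the style of Clarkson \cite{Clarkson}, the entropic barrier of Bubeck and Eldan \cite{BE}, and proximal path following \cite{TKC}. The use of sampling to follow the entropic central path goes back to Abernethy and Hazan \cite{AH}. The new step is to construct a convex body on which almost all losses are nearly affine. A logarithmic number of passes then identifies every exceptional loss on an entire Dikin ellipsoid of this body.

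The lower bound uses a chain of random directions, as in Nemirovski \cite{Nem}, whose links are hidden among the components, as in Carmon et al.~\cite{CJJS}. The idea of lengthening such a chain to $\sqrt d$ by a wall that does not reveal undiscovered directions is due to Bubeck et al.~\cite{BJLLS}, who studied parallel optimization. Our wall is a convex hull of balls. Taking squared distances to its intersections with half-spaces gives smooth losses with the condition number needed for \eqref{law}.

Two limitations should be noted. The additive polynomial has a large degree, so the algorithm is a complexity result and is not proposed for practical use. On curved manifolds, our result is local, as is the rate analysis in \cite{SKM}.

Section~\ref{sec:prelim} introduces the oracle model and the barrier, and Section~\ref{sec:alg} describes the algorithm. Sections~\ref{sec:global} and \ref{sec:lower} prove the upper and lower bounds. Section~\ref{sec:local} treats Riemannian manifolds.

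\section{Oracle model and entropic barrier}\label{sec:prelim}

Let $\B$ be the closed Euclidean unit ball of $\mathbb R^d$. A \emph{query} $(n,w)$ returns $f_n(w)$ and a subgradient $g_n(w)$. We write $g(w):=\frac1N\sum_n g_n(w)$. An algorithm \emph{attains accuracy} $\varepsilon$ if, on every admissible instance, its output is feasible and has a value within $\varepsilon$ of the minimum with probability at least $2/3$.

For a convex body $W\subset\mathbb R^d$ and $\theta\in\mathbb R^d$, define
\[
A(\theta):=\log\int_W e^{\ip{\theta}{z}}\,dz,\qquad
p_\theta(z):=e^{\ip{\theta}{z}-A(\theta)}\quad(z\in W).
\]
The log-concave density $p_\theta$ has mean $m(\theta)=\nabla A(\theta)$ and covariance $\Sigma(\theta)=\nabla^2A(\theta)$. The \emph{entropic barrier} $\phi$ of $W$ is the Fenchel conjugate of $A$. At $x=m(\theta)$, it satisfies
\[
\nabla\phi(x)=\theta,\qquad \nabla^2\phi(x)=\Sigma(\theta)^{-1}.
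\]
For a positive definite matrix $P$, let $\|v\|_P:=(v^TPv)^{1/2}$. For an interior point $x$ of $W$, the \emph{local norm} is $\|v\|_x:=\|v\|_{\nabla^2\phi(x)}$. Its balls about $x$ are called \emph{Dikin ellipsoids}.

\section{Interior-point stochastic variance reduced gradient algorithm}\label{sec:alg}

We first express SVRG in terms of function values and then describe the proposed algorithm.

\subsection{Variance reduction without smoothness}

Given a snapshot $\tilde w$, define
\[
\ell(w):=f(\tilde w)+\ip{g(\tilde w)}{w-\tilde w},\qquad
D_n(w):=f_n(w)-f_n(\tilde w)-\ip{g_n(\tilde w)}{w-\tilde w}.
\]
Then $f=\ell+\frac1N\sum_nD_n$, and each $D_n$ is convex and nonnegative. SVRG keeps $\ell$ and samples the second term. Without smoothness, a few $D_n$ may be much larger than the rest, and a uniform sample will miss them. We therefore treat a set $S$ of components exactly and use the convex model
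\begin{equation}\label{model}
\hat f(w):=\ell(w)+\frac1N\sum_{n\in S}D_n(w)
+\frac1{m_3}\sum_{i=1}^{m_3}\mathbf 1[j_i\notin S]\,D_{j_i}(w),
\end{equation}
where $j_1,\dots,j_{m_3}$ are independent uniform indices. For $S=\emptyset$, its gradient is the minibatch SVRG estimator. The task is to find a small $S$ for which the model is accurate on a large region.

\subsection{Proposed interior-point extension of SVRG (IP-SVRG)}

Each epoch begins by sampling a few components and forming the convex body $W$ on which their remainders $D_j$ are small. The inner loop follows the central path of $f$ in $W$. At each step, it tests all components at a few points drawn from $p_\theta$ and puts those with a large remainder into $S$. The body $W$ remains fixed during the epoch.

Let $0<\varepsilon\le1/2$ and $\Lambda:=\log(2Nd/\varepsilon)$. We use three absolute constants, chosen in this order: a small $\eta>0$, a small $c_1>0$, and a large $C_1$. Set
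\begin{gather*}
\delta:=\frac{c_1}{d\Lambda^2},\qquad K:=(2d\Lambda)^{C_1},\qquad
m_0:=\left\lceil K\left(d\log(1+4/\varepsilon)+\log(1/\delta)\right)\right\rceil,\\
m_1:=\lceil4\log(N/\delta)\rceil,\qquad m_2:=\lceil C_1d^2/\delta\rceil.
\end{gather*}
In the $s$-th epoch, set
\[
B:=2^{1-s},\qquad \tau:=\frac{m_0B}{\delta},\qquad
\lambda_{\max}:=\frac{80d^3}{\delta\eta B},\qquad
m_3:=\left\lceil C_1d\Lambda(\tau\lambda_{\max})^2\right\rceil.
\]
The factor $B$ cancels in $\tau\lambda_{\max}$. Hence, all sample sizes are polynomial in $d\Lambda$, however small the current error is. The method is given in Algorithm~\ref{alg}, in which every draw uses fresh randomness.

\begin{algorithm}[t]
\caption{IP-SVRG for Problem \eqref{prob} on $\B$.}\label{alg}
\begin{algorithmic}[1]
\STATE Set $\tilde w^0=0$.
\FOR{$s=1,2,\dots,\lceil\log_2(1/\varepsilon)\rceil$}
\STATE Query all components at $\tilde w=\tilde w^{s-1}$ to define $\ell$ and $D_1,\dots,D_N$.
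\STATE Draw a multiset $J$ of $m_0$ uniform indices. Let $W=\{w\in\B: D_j(w)\le\tau\text{ for all }j\in J\}$.
\STATE Set $\theta_1=0$ and $\lambda_1=\eta$.
\FOR{$t=1,2,\dots$}
\STATE Compute the empirical mean $\hat x$ and covariance $\hat\Sigma$ of $m_2$ points drawn from $p_{\theta_t}$. Let $E=\{w:\|w-\hat x\|_{\hat\Sigma^{-1}}\le8\eta\}$.
\STATE Draw $z_1,\dots,z_{m_1}$ from $p_{\theta_t}$. Let $S=\{n:\max_iD_n(z_i)>3\tau\}$.
\STATE Draw $j_1,\dots,j_{m_3}$ and define $\hat f$ by \eqref{model}.
\STATE Use the ellipsoid method to find $w_t\in E$ that minimizes, to within $\eta^3$,
\[
\lambda_t\hat f(w)+\ip{\theta_t}{w}+\tfrac12\|w-\hat x\|_{\hat\Sigma^{-1}}^2\quad\text{over }E.
\]
\STATE If $\lambda_t\ge\lambda_{\max}$, leave the inner loop.
\STATE Set $\theta_{t+1}=\theta_t+\hat\Sigma^{-1}(w_t-\hat x)$ and $\lambda_{t+1}=(1+\eta/\sqrt d)\lambda_t$.
\ENDFOR
\STATE Draw $\tilde w^s$ uniformly from $Q=\{w\in E:\hat f(w)\le\hat f(w_t)+(d+1)/\lambda_t\}$.
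\ENDFOR
\STATE Return the last snapshot.
\end{algorithmic}
\end{algorithm}

\section{Global convergence analysis}\label{sec:global}

We state the assumption and the known results that we use, and then bound the cost of Algorithm~\ref{alg}.

\subsection{Assumptions and existing lemmas}

\begin{assumption}\label{ass:convex}
Each $f_n\colon\B\to\mathbb R$ is convex, and $\|g_n(w)\|\le1$ for all $w\in\B$.
\end{assumption}

Thus, $f_n$ is $1$-Lipschitz, $D_n$ is $2$-Lipschitz, and $\hat f$ is $5$-Lipschitz. We fix a minimizer $w^*$ of $f$ on $\B$ and put $f^*:=f(w^*)$.

\begin{lemma}[{\cite[Section 5]{LV07}}]\label{lem:logconcave}
Linear images of log-concave random vectors are log-concave. A real log-concave random variable $X$ with mean $0$ and variance $1$ has density at most $1$ and satisfies $\mathbb P(X\ge0)\ge1/e$ and $\mathbb EX^4=O(1)$.
\end{lemma}

The entropic barrier is a self-concordant barrier \cite{BE} with parameter $d$ \cite{Chewi}, and $A$ is self-concordant. We need the following standard consequences.

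\begin{lemma}[{\cite[Sections 4.1 and 4.2]{Nesterov}}]\label{lem:barrier}
Let $x,y$ be interior points of $W$, let $z\in W$, and put $r:=\|y-x\|_x$. Then
\begin{gather}
|\ip{\nabla\phi(x)}{v}|\le\sqrt d\,\|v\|_x\quad(v\in\mathbb R^d),\qquad
\ip{\nabla\phi(x)}{z-x}\le d,\label{b1}\\
\ip{\nabla\phi(y)-\nabla\phi(x)}{y-x}\ge\frac{r^2}{1+r},\label{b2}\\
(1-r)^2\nabla^2\phi(x)\preceq\nabla^2\phi(y)\preceq(1-r)^{-2}\nabla^2\phi(x)\quad\text{if }r<1.\label{b3}
\end{gather}
The analogue of \eqref{b3} holds for $A$ in its own local norm.
\end{lemma}

\begin{lemma}[\cite{KV,LV06}]\label{lem:sampling}
Let a convex body in $\B$ be given by a membership oracle and a ball of radius $r$ that it contains. The density proportional to $e^{\ip{\theta}{z}}$ on this body can be sampled within total variation distance $\delta'$ using a number of membership queries and arithmetic operations polynomial in $d$, $\log(2/r)$, $\log(2+\|\theta\|)$, and $1/\delta'$.
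\end{lemma}

\subsection{Complexity analysis}

The theorem rests on five lemmas, which are proved in Appendix~\ref{app}. They concern one epoch with exact sampling, and all probabilities are conditional on the preceding draws. The condition maintained between epochs is
\begin{equation}\label{snapshot}
\ip{g(\tilde w)}{\tilde w-w^*}\le B.
\end{equation}
The first lemma shows that few remainders are large at any one point of $W$.

\begin{lemma}\label{lem:wall}
Suppose \eqref{snapshot}. With probability at least $1-2\delta$, we have $w^*\in W$ and
\begin{equation}\label{few}
\#\{n:D_n(w)>3\tau\}\le N/K\qquad\text{for every }w\in W.
\end{equation}
Moreover, $W$ contains a known ball of radius $\varepsilon/4$.
\end{lemma}

The exceptional indices in \eqref{few} depend on $w$. The next lemma shows that $m_1$ passes find a single small set that serves a whole Dikin ellipsoid.

\begin{lemma}\label{lem:screen}
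Suppose \eqref{few}, and put $x:=m(\theta_t)$ and $\Sigma:=\Sigma(\theta_t)$. Then $|S|\le m_1N/K$. The ellipsoid $E_0:=\{w:\|w-x\|_x\le1/10\}$ lies in $W$, and with probability at least $1-3\delta$,
\begin{equation}\label{estimates}
\|\hat x-x\|_x\le\eta^2,\qquad
(1-\eta)\Sigma\preceq\hat\Sigma\preceq(1+\eta)\Sigma,\qquad
\sup_{E_0}|\hat f-f|\le\eta^3/\lambda_t.
\end{equation}
\end{lemma}

For $\lambda>0$, let $c(\lambda)$ be the unique minimizer of $\lambda f+\phi$. This central path moves slowly in the local norm even though $f$ is nonsmooth.

\begin{lemma}\label{lem:path}
Suppose $w^*\in W$, and write $c:=c(\lambda)$. Then:
\begin{enumerate}
\item[(i)] $\|c(\eta)-m(0)\|_{m(0)}\le2\eta$ and $\|c((1+\eta/\sqrt d)\lambda)-c\|_c\le2\eta$;
\item[(ii)] $f(c)-f^*\le d/\lambda$ and $\|\nabla\phi(c)\|\le\lambda$;
\item[(iii)] $\|w^*-c\|_c\le4d$, and $\|z-c\|_c\le4d+2\lambda$ for every $z\in W$.
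\end{enumerate}
\end{lemma}

The condition maintained in the inner loop is
\begin{equation}\label{central}
\|c(\lambda_t)-m(\theta_t)\|_{m(\theta_t)}\le4\eta.
\end{equation}

\begin{lemma}\label{lem:step}
Suppose $w^*\in W$, \eqref{estimates}, and \eqref{central}. With $x:=m(\theta_t)$, we have
\begin{gather*}
\{w:\|w-x\|_x\le6\eta\}\subset E\subset E_0,\\
\|w_t-c(\lambda_t)\|_x\le\eta,\qquad f(w_t)\le f^*+2d/\lambda_t.
\end{gather*}
If the loop continues, then \eqref{central} holds at $t+1$.
\end{lemma}

A small function value alone does not imply \eqref{snapshot}. This is why the new snapshot is drawn at random.

\begin{lemma}\label{lem:snapshot}
If the hypotheses of Lemma~\ref{lem:step} hold at the last inner iteration, then $\ip{g(\tilde w^s)}{\tilde w^s-w^*}\le B/2$ with probability at least $1-\delta$.
\end{lemma}

We now prove the upper bound.

\begin{theorem}\label{thm:upper}
Suppose Assumption~\ref{ass:convex}. Algorithm~\ref{alg}, implemented with the sampler of Lemma~\ref{lem:sampling}, attains accuracy $\varepsilon$ with
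\[
O\bigl(N\sqrt d\,\Lambda^3\bigr)+(d\Lambda)^{O(1)}
\]
queries, where $\Lambda=\log(2Nd/\varepsilon)$. It uses $N(d\Lambda)^{O(1)}$ arithmetic operations.
\end{theorem}

\begin{proof}
First assume exact sampling. Since $B>\varepsilon$ in every epoch, $\log\lambda_{\max}=O(\Lambda)$. There are $O(\Lambda)$ epochs, each with $O(\sqrt d\,\Lambda)$ inner iterations, and always $\lambda_t\le2\lambda_{\max}$.

Condition \eqref{snapshot} holds in the first epoch because $\|g(0)\|\le1$ and $\|w^*\|\le1$. Suppose that none of the exceptional events in Lemmas~\ref{lem:wall}, \ref{lem:screen}, and \ref{lem:snapshot} occurs. In each epoch, Lemma~\ref{lem:path} gives \eqref{central} at $t=1$, Lemma~\ref{lem:step} propagates it, and Lemma~\ref{lem:snapshot} gives \eqref{snapshot} for the next epoch. By convexity, the last snapshot satisfies
\[
f(\tilde w^s)-f^*\le\ip{g(\tilde w^s)}{\tilde w^s-w^*}\le2^{-s}\le\varepsilon.
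\]
For sufficiently small $c_1$, the exceptional events have total probability at most $1/6$.

Next, we check that the sampler applies as long as no exceptional event has occurred. Since $W$ contains a ball of radius $\varepsilon/4$, Lemma~\ref{lem:path}(iii) gives
\[
\|v\|_{c(\lambda_t)}\le4(4d+2\lambda_t)\|v\|/\varepsilon.
\]
By \eqref{b3} and \eqref{central}, $\nabla^2\phi\preceq e^{O(\Lambda)}I$ on the segment from $c(\lambda_t)$ to $m(\theta_t)$. Together with Lemma~\ref{lem:path}(ii), this yields $\|\theta_t\|\le e^{O(\Lambda)}$ and $\Sigma(\theta_t)\succeq e^{-O(\Lambda)}I$. By Lemma~\ref{lem:step}, $E$ contains the ball of radius $\eta$ about $w_t$ in the local norm at $m(\theta_t)$. As $\hat f$ is $5$-Lipschitz, $Q$ contains a Euclidean ball about $w_t$ whose radius is at least $e^{-O(\Lambda)}$ and is computable from $\hat\Sigma$ and $\lambda_t$.

The algorithm draws $(d\Lambda)^{O(1)}$ points from continuous distributions. Choose $\delta'$ so that their total variation errors sum to at most $1/6$. Coupling with the exact run then gives success probability at least $2/3$. Each draw takes $(d\Lambda)^{O(1)}$ membership queries.

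The function minimized by the ellipsoid method varies by at most $e^{O(\Lambda)}$ on $E$, so $O(d^2\Lambda)$ evaluations suffice \cite[Section 3.2]{Nesterov}. Including the draw from $Q$, each model $\hat f$ is therefore evaluated $(d\Lambda)^{O(1)}$ times. The degree of this polynomial does not depend on $C_1$, and its coefficient depends at most polynomially on $C_1$, through $m_2$. For large $C_1$, the number of evaluations is thus at most $K$. Their cost is at most
\[
K(|S|+m_3)\le m_1N+Km_3
\]
queries. Forming $S$ costs another $m_1N$ queries, and a membership query for $W$ costs $m_0$. Each inner iteration consequently costs $O(N\Lambda)+(d\Lambda)^{O(1)}$ queries. Summing over the iterations gives the stated bounds. We stop any run that exceeds them, which affects only exceptional runs.
\end{proof}

The theorem also applies to the largest loss.

\begin{corollary}
Under Assumption~\ref{ass:convex}, $\max_nf_n$ can be minimized over $\B$ to accuracy $\varepsilon$ with $\widetilde O(N\sqrt d+\mathrm{poly}(d))$ queries.
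\end{corollary}

\begin{proof}
For a level $b$, apply Theorem~\ref{thm:upper} to the components $\max\{f_n-b,0\}$ with accuracy $\varepsilon/(2N)$. If $b$ is at least the optimal value, a successful run returns $w$ with $\max_nf_n(w)\le b+\varepsilon/2$, which one pass verifies. Bisect the interval $[\max_nf_n(0)-1,\max_nf_n(0)]$ down to length $\varepsilon/2$, using $O(\log(2\Lambda))$ independent runs at each level.
\end{proof}

\section{Lower bound analysis}\label{sec:lower}

In this section, we show that the factor $\sqrt d$ is unavoidable.

\subsection{Construction of the instances}

Fix a positive integer $T$ and put $\gamma:=1/(4T)$. Let $(a_1,\dots,a_T)$ be a uniformly random orthonormal frame in $\mathbb R^d$. Independently, let $\sigma_1,\dots,\sigma_T$ be independent uniform indices in $\{1,\dots,N\}$. With $u_k:=a_1+\dots+a_k$ and $u_0:=0$, define
\begin{gather*}
W_j:=\operatorname{conv}\bigcup_{k=0}^j\bigl(u_k+(T-k)\gamma\B\bigr)\qquad(0\le j\le T),\\
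H_1:=\{x:\ip{a_1}{x}\ge1-\gamma\},\qquad
H_k:=\{x:\ip{a_k}{x}\ge\ip{a_{k-1}}{x}-\gamma\}\quad(2\le k\le T),\\
C_n^j:=W_j\cap\bigcap_{k\le j,\ \sigma_k=n}H_k,\qquad C_n:=C_n^T.
\end{gather*}
Each $C_n^j$ is compact and convex and contains $u_j$. The components are
\begin{equation}\label{hard}
h_n(x):=\frac12\dist(x,C_n)^2+\frac{\mu_0}2\|x\|^2,\qquad \mu_0:=\frac1{32NT^2}.
\end{equation}
They are $\mu_0$-strongly convex and have $(1+\mu_0)$-Lipschitz gradients. Since $u_T\in C_n$,
\begin{equation}\label{hardgrad}
\|\nabla h_n(x)\|\le\sqrt T+(1+\mu_0)\|x\|.
\end{equation}
Let $h$ be their average. We minimize it over $\sqrt T\,\B$ and denote the minimum by $h^*$.

The next two lemmas are proved in Appendix~\ref{app}. The first says that a good solution must correlate with the last direction. The second says that a typical query does not reveal undiscovered directions.

\begin{lemma}\label{lem:gap}
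If $\ip{a_T}{x}\le1/4$, then $h(x)-h^*\ge\mu_0T/2$.
\end{lemma}

\begin{lemma}\label{lem:hide}
Let $j<T$ and $n\ne\sigma_{j+1}$. Let $y$ be the projection of $x$ onto $C_n^j$, and let $P$ be the orthogonal projector onto $\{a_1,\dots,a_j\}^\perp$. Suppose that
\begin{equation}\label{small}
|\ip{a_k}{v}|\le\gamma\|v\|\qquad\text{for all }k>j
\end{equation}
holds for $v=Py$ and for $v=P(x-y)$. Then $y$ is also the projection of $x$ onto $C_n$.
\end{lemma}

\subsection{Lower bound for randomized algorithms}

\begin{theorem}\label{thm:lower}
Let $N\ge8$ and $d\ge64T^2\log(40NT^2)$. Consider any randomized algorithm that makes at most $NT/32$ queries at arbitrary points of $\mathbb R^d$ and returns $\hat w\in\sqrt T\,\B$. A query may ask for the value and gradient of a component or for its proximal mapping. There is an instance \eqref{hard} on which
\[
h(\hat w)-h^*\ge\mu_0T/2
\]
with probability greater than $1/2$.
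\end{theorem}

\begin{proof}
One projection onto $C_n$ determines the value and gradient of $h_n$. It also determines a proximal point: the minimizer of $h_n+\frac\beta2\|\cdot-z\|^2$ is a fixed convex combination of $\beta z/(\beta+\mu_0)$ and its projection. We may therefore assume that a query $(n,x)$ returns the projection of $x$ onto $C_n$. By averaging, it suffices to consider a deterministic algorithm on the random instance.

We run the algorithm against a simulated oracle with a \emph{level} $j$, initially $0$. On receiving $(n,x)$, the oracle increments $j$ for as long as $j<T$ and $\sigma_{j+1}=n$. It then returns the projection of $x$ onto $C_n^j$.

We first show that the simulation is usually exact. Condition on $\sigma_1,\dots,\sigma_T$. Levels never decrease, so the event that a given query is answered at level $j$ is determined by $a_1,\dots,a_j$. On this event, so are the query and its answer. Given these directions, each $a_k$ with $k>j$ is uniform on the unit sphere of a space of dimension $d-j\ge d/2$. For a fixed $v$ in that space, the spherical cap bound \cite[Lemma 2.2]{Ball} gives
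\[
\mathbb P\bigl(|\ip{a_k}{v}|>\gamma\|v\|\bigr)\le2e^{-(d-j)\gamma^2/2}\le2e^{-d/(64T^2)}.
\]
Apply this to the two vectors of Lemma~\ref{lem:hide} for each query, and to $v=P\hat w$ at the final level. There are at most $2NT$ vectors. Hence, \eqref{small} holds for all of them except with probability at most
\[
4NT^2e^{-d/(64T^2)}\le1/10.
\]
When it does, Lemma~\ref{lem:hide} shows inductively that the simulated and true runs coincide.

We next show that the level rises slowly. Call each comparison of a queried index with $\sigma_{j+1}$ a \emph{guess} at level $j$. Call the level \emph{short} if one of its first $b:=\lfloor N/8\rfloor$ guesses is correct. Given the frame and $\sigma_1,\dots,\sigma_j$, the guesses at level $j$ follow a fixed sequence until one is correct. Thus, the level is short with probability at most $b/N\le1/8$. By Markov's inequality, fewer than $T/2$ of the levels $0,\dots,T-1$ are short with probability at least $3/4$.

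Every incorrect guess at level $j$ corresponds to a query answered at that level. On the event just described, reaching level $T$ would therefore require more than $bT/2\ge NT/32$ queries.

With probability at least $3/4-1/10>1/2$, the two runs coincide, the final level is below $T$, and $|\ip{a_T}{\hat w}|\le\gamma\sqrt T\le1/4$. Lemma~\ref{lem:gap} finishes the proof.
\end{proof}

\begin{corollary}
Let $N\ge8$, $d\ge64\log(40Nd)$, and $\varepsilon\le1/(4Nd)$. Attaining accuracy $\varepsilon$ under Assumption~\ref{ass:convex} requires $\Omega\bigl(N\sqrt{d/\log(Nd)}\bigr)$ queries.
\end{corollary}

\begin{proof}
Take the largest $T$ with $64T^2\log(40Nd)\le d$, and set $f_n(w):=h_n(\sqrt T\,w)/(3T)$. Assumption~\ref{ass:convex} follows from \eqref{hardgrad}. The error in Theorem~\ref{thm:lower} becomes $\mu_0/6\ge1/(3Nd)>\varepsilon$.
\end{proof}

\section{Local complexity analysis on Riemannian manifolds}\label{sec:local}

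We now prove \eqref{law}. The geometry enters through a pullback by a retraction; related transfers between Euclidean space and small geodesic balls appear in \cite[Appendix D]{CB}.

\subsection{Assumptions}

Let $\mathcal M$ be a $d$-dimensional Riemannian manifold, let $\bar w\in\mathcal M$, and let $R$ be a smooth second-order retraction, such as the exponential mapping. Identify $T_{\bar w}\mathcal M$ isometrically with $\mathbb R^d$ and put $\Phi:=R_{\bar w}$. Let $\Gamma_x(v)$ be the covariant acceleration of $t\mapsto\Phi(x+tv)$ at $t=0$. It is quadratic in $v$, smooth in $x$, and zero at $x=0$. Hence, there are $\rho_0>0$ and $c_R\ge0$ such that, for $\rho\le\rho_0$, the map $\Phi$ is a diffeomorphism on $2\rho\B$ and satisfies there
\begin{equation}\label{chart}
\tfrac12\|v\|\le\|{\rm D}\Phi(x)[v]\|\le2\|v\|,\qquad \|\Gamma_x(v)\|\le c_R\rho\|v\|^2.
\end{equation}
We minimize $f$ over $\Omega:=\Phi(\rho\B)$. A query returns the value and the Riemannian gradient of a component.

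\begin{assumption}\label{ass:smooth}
On $\Phi(2\rho\B)$, each $f_n$ has a Lipschitz gradient, $\|\operatorname{grad}f_n\|\le G$, and $\mu I\preceq\operatorname{Hess}f_n\preceq LI$ almost everywhere, where $\mu>0$. We put $\kappa:=L/\mu$.
\end{assumption}

\begin{assumption}\label{ass:radius}
The radius satisfies $\rho\le\rho_0$, $L\rho\le G$, and $c_R\rho G\le\mu/8$.
\end{assumption}

For fixed $\mu$, $L$, and $G$, Assumption~\ref{ass:radius} holds for all sufficiently small $\rho$. In Euclidean space, we can take $c_R=0$ and $\rho_0=\infty$, so every radius is allowed with $G\ge L\rho$.

\subsection{Optimal number of passes}

\begin{theorem}\label{thm:local}
Suppose Assumption~\ref{ass:radius}, and let $N\ge8$, $\kappa\ge33$, and $0<\varepsilon\le N^{-2}$. Let $\mathcal Q$ be the least number of queries with which a randomized algorithm attains accuracy $\varepsilon\mu\rho^2$ on $\Omega$ under Assumption~\ref{ass:smooth}. Put
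\[
\mathcal P:=\min\left\{1+\sqrt{\kappa/N},\ \sqrt d\right\},\qquad
\bar\Lambda:=\log\frac{4NdG}{\varepsilon\mu\rho}.
\]
There are absolute constants $c,C>0$ such that
\[
c\,N\mathcal P\,\bar\Lambda^{-1/2}\ \le\ \mathcal Q\ \le\ C\,N\mathcal P\,\bar\Lambda^3+(d\bar\Lambda)^C.
\]
In particular, $\mathcal Q=\widetilde\Theta(N\mathcal P)$ when $N\ge d^C$.
\end{theorem}

\begin{proof}
Put $F_n:=f_n\circ\Phi$. Queries to $F_n$ and to $f_n$ determine each other. With $\xi:={\rm D}\Phi(x)[v]$, the chain rule gives, almost everywhere,
\begin{equation}\label{chain}
v^T\nabla^2F_n(x)v=\ip{\operatorname{Hess}f_n[\xi]}{\xi}+\ip{\operatorname{grad}f_n}{\Gamma_x(v)}.
\end{equation}
When $\|\operatorname{grad}f_n\|\le G$, the last term is at most $\mu\|v\|^2/8$ in absolute value.

For the upper bound, \eqref{chart} and \eqref{chain} show that $F_n$ is $2G$-Lipschitz and that $\frac\mu8I\preceq\nabla^2F_n\preceq5LI$ on $2\rho\B$. Applying Theorem~\ref{thm:upper} to $F_n(\rho\,\cdot)/(2G\rho)$ gives $O(N\sqrt d\,\bar\Lambda^3)+(d\bar\Lambda)^{O(1)}$ queries.

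The other branch follows from known results. The function $\psi_n:=F_n-\frac\mu{16}\|\cdot\|^2$ is convex and $5L$-smooth on $2\rho\B$. For $x,y\in\rho\B$, put $v:=\nabla\psi_n(x)-\nabla\psi_n(y)$. The point $x-v/(10L)$ lies in $2\rho\B$. Bounding $\psi_n$ there from below by convexity at $y$, and from above by smoothness at $x$, gives
\[
\psi_n(x)\ge\psi_n(y)+\ip{\nabla\psi_n(y)}{x-y}+\frac{\|v\|^2}{20L}.
\]
By \cite{AM}, this inequality implies that the values and gradients on $\rho\B$ extend to a convex $10L$-smooth function on $\mathbb R^d$. For $N$ convex $L'$-smooth components and a $\mu'$-strongly convex regularizer, Katyusha \cite[Theorem 2.1]{Katyusha} reduces the expected error by a factor $\varepsilon'\le1/2$ with $O((N+\sqrt{NL'/\mu'})\log(1/\varepsilon'))$ queries. We take as the regularizer $\frac\mu{16}\|\cdot\|^2$ plus the indicator of $\rho\B$, so all queries lie in $\rho\B$. The initial error at $0$ is at most $2G\rho$. By Markov's inequality, $O((N+\sqrt{N\kappa})\bar\Lambda)$ queries suffice.

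For the lower bound, \eqref{chart} and \eqref{chain} show conversely that $F_n\circ\Phi^{-1}$ satisfies Assumption~\ref{ass:smooth} whenever
\begin{equation}\label{push}
\frac{33\mu}8I\preceq\nabla^2F_n\preceq\frac L8I,\qquad
\|\nabla F_n\|\le\frac{L\rho}2\qquad\text{on }2\rho\B.
\end{equation}
Let $T\ge0$ be the largest integer with $2112NT^2\le\kappa$ and $64T^2\log(40Nd)\le d$. If $T\ge1$, take
\[
F_n(x):=\frac{L\rho^2}{16T}\,h_n\bigl(\sqrt T\,x/\rho\bigr).
\]
Since $L\mu_0/16\ge33\mu/8$, these functions satisfy \eqref{push} by \eqref{hardgrad}. By Theorem~\ref{thm:lower}, $NT/32$ queries leave an error of at least $L\mu_0\rho^2/32>2\mu\rho^2$ with probability greater than $1/2$. Thus, $\mathcal Q\ge NT/32$.

Finally, take $F_n(x):=\frac L{16}\|x-b_n\|^2$, where $b_n=0$ except for one uniformly random index, for which $b_n=\pm\rho e_1$ with a random sign. These functions also satisfy \eqref{push}. Unless the first coordinate of the output has the correct sign, the error is at least $L\rho^2/(16N^2)>\varepsilon\mu\rho^2$. With at most $N/4$ queries, the success probability is at most $\frac14+\frac34\cdot\frac12<\frac23$. Hence, $\mathcal Q\ge N/4$ as well. The two bounds give $\mathcal Q=\Omega(N(T+1))$, and the choice of $T$ gives $T+1=\Omega(\mathcal P\bar\Lambda^{-1/2})$.
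\end{proof}

\section{Conclusion}

When $N$ exceeds a polynomial in $d$, minimizing a convex finite sum to high accuracy takes $\widetilde\Theta(\sqrt d)$ passes in the worst case. For smooth, strongly convex losses, accelerated variance reduction is optimal up to logarithms until $\kappa$ reaches the order of $Nd$. Beyond that point, IP-SVRG is optimal up to logarithms. The same description holds locally on every Riemannian manifold. The optimal additive term, which governs smaller $N$, and the global complexity on curved manifolds remain open.

\appendix
\section{Proofs of lemmas}\label{app}

We use the fact that any subset of $\B$ has an $r$-net of at most $(1+2/r)^d$ of its own points.

\begin{proof}[Proof of Lemma~\ref{lem:wall}]
By \eqref{snapshot},
\[
\frac1N\sum_nD_n(w^*)=f^*-f(\tilde w)+\ip{g(\tilde w)}{\tilde w-w^*}\le B.
\]
Since $D_n\ge0$, Markov's inequality and a union bound give $\mathbb P(w^*\notin W)\le m_0B/\tau=\delta$.

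Fix a $\tau/2$-net of $\B$. As $\tau\ge\varepsilon$, it can be chosen with at most $(1+4/\varepsilon)^d$ points. Call a net point $z$ bad if $D_n(z)>2\tau$ for more than $N/K$ indices. The probability that $J$ misses all these indices is at most $e^{-m_0/K}$. Thus, with probability at least $1-\delta$, every bad $z$ has $D_j(z)>2\tau$ for some $j\in J$.

On this event, let $w\in W$ and let $z$ be a nearest net point. Then $D_j(z)\le2\tau$ for all $j\in J$, so $z$ is not bad. Since $D_n(w)>3\tau$ implies $D_n(z)>2\tau$, we obtain \eqref{few}.

The ball of radius $\varepsilon/4$ about $(1-\varepsilon/4)\tilde w$ lies in $\B$ and within distance $\varepsilon/2$ of $\tilde w$. On it, $D_j\le\varepsilon\le\tau$, so it lies in $W$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:screen}]
The bound on $|S|$ follows from \eqref{few}, since every $z_i$ lies in $W$.

Let $Z$ have density $p_{\theta_t}$. We claim that every closed convex set $V$ with $\mathbb P(Z\in V)>3/4$ contains $E_0$. Otherwise, take $w\in E_0\setminus V$ and a vector $u$ with $\ip uz<\ip uw$ for all $z\in V$, normalized by $u^T\Sigma u=1$. Then $\ip u{w-x}\le1/10$. Lemma~\ref{lem:logconcave} gives
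\[
\mathbb P(Z\notin V)\ge\mathbb P\bigl(\ip u{Z-x}\ge1/10\bigr)\ge\frac1e-\frac1{10}>\frac14,
\]
a contradiction. In particular, $E_0\subset W$.

Apply the claim to $V_n:=\{w\in W:D_n(w)\le3\tau\}$. If $E_0\not\subset V_n$, then $\mathbb P(n\notin S)\le(3/4)^{m_1}\le\delta/N$. Hence, with probability at least $1-\delta$,
\[
0\le D_n\le3\tau\quad\text{on }E_0\qquad\text{for all }n\notin S.
\]
Condition on such an $S$. For each $w\in E_0$, the model \eqref{model} is unbiased, and Hoeffding's inequality gives
\[
\mathbb P\left(|\hat f(w)-f(w)|>\frac{\eta^3}{2\lambda_t}\right)
\le2\exp\left(-\frac{m_3\eta^6}{18\tau^2\lambda_t^2}\right).
\]
The function $\hat f-f$ is $4$-Lipschitz. A union bound over an $\eta^3/(8\lambda_t)$-net of $E_0$, which has $e^{O(d\Lambda)}$ points, proves the last estimate in \eqref{estimates} with failure probability at most $\delta$ when $C_1$ is large.

For the other two estimates, change coordinates so that $x=0$ and $\Sigma=I$. Lemma~\ref{lem:logconcave} gives $\mathbb E\|Z\|^4=O(d^2)$. Therefore,
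\[
\mathbb E\|\hat x\|^2=d/m_2,\qquad
\mathbb E\|\hat\Sigma+\hat x\hat x^T-I\|_F^2=O(d^2/m_2).
\]
For large $C_1$, Markov's inequality gives both estimates with probability at least $1-\delta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:path}]
The point $c$ is interior to $W$, and $-\nabla\phi(c)/\lambda\in\partial f(c)$. Thus, $\|\nabla\phi(c)\|\le\lambda$, and \eqref{b1} gives
\begin{equation}\label{pathgap}
0\le\lambda(f(c)-f^*)\le\ip{\nabla\phi(c)}{w^*-c}\le d.
\end{equation}
This proves (ii).

Put $\alpha:=\eta/\sqrt d$, $c':=c((1+\alpha)\lambda)$, and $r:=\|c'-c\|_c$. Monotonicity of $\partial f$ gives $\ip{\nabla\phi(c')-(1+\alpha)\nabla\phi(c)}{c'-c}\le0$. By \eqref{b1} and \eqref{b2},
\[
\frac{r^2}{1+r}\le\alpha\ip{\nabla\phi(c)}{c'-c}\le\eta r,
\]
so $r\le2\eta$. For the initial point, $\nabla\phi(m(0))=0$, and $\Sigma(0)\preceq I$ because $W\subset\B$. With $r:=\|c(\eta)-m(0)\|_{m(0)}$, we again obtain $r^2/(1+r)\le\eta\|c(\eta)-m(0)\|\le\eta r$. This proves (i).

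For $z\in W$, put $y:=(c+z)/2$ and $r:=\|y-c\|_c$. Since $y-c=z-y$,
\[
r-1\le\frac{r^2}{1+r}\le\ip{\nabla\phi(y)}{z-y}-\ip{\nabla\phi(c)}{y-c}
\le d-\tfrac12\ip{\nabla\phi(c)}{z-c}.
\]
Hence, $\|z-c\|_c\le4d-\ip{\nabla\phi(c)}{z-c}$. Part (iii) follows from \eqref{pathgap} for $z=w^*$, and from $\|\nabla\phi(c)\|\le\lambda$ for general $z$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
In this proof, the constants in $O(\cdot)$ are independent of $\eta$. Write $\lambda:=\lambda_t$, $c:=c(\lambda)$, and $\Sigma:=\Sigma(\theta_t)$. For small $\eta$, \eqref{estimates} places $E$ between the Dikin ellipsoids of radii $6\eta$ and $10\eta$ about $x$. In particular, $c\in E\subset E_0$. By \eqref{b3}, the local norms at all points within distance $O(\eta)$ of $x$ agree up to a factor $1+O(\eta)$.

Taylor's formula and \eqref{estimates} give, for $w\in E$,
\[
\phi(w)=\phi(x)+\ip{\theta_t}{w-x}+\tfrac12\|w-\hat x\|_{\hat\Sigma^{-1}}^2+O(\eta^3).
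\]
The function minimized by the algorithm thus differs from $\lambda f+\phi$ by a constant plus $O(\eta^3)$ on $E$. Consequently,
\begin{equation}\label{inexact}
\lambda f(w_t)+\phi(w_t)-\lambda f(c)-\phi(c)=O(\eta^3).
\end{equation}
Since $-\nabla\phi(c)\in\lambda\partial f(c)$, the left side is at least
\[
\phi(w_t)-\phi(c)-\ip{\nabla\phi(c)}{w_t-c}\ge\tfrac14\|w_t-c\|_x^2.
\]
Hence, $\|w_t-c\|_x=O(\eta^{3/2})\le\eta$. By convexity and \eqref{b1}, $\phi(c)-\phi(w_t)\le O(\sqrt d\,\eta^{3/2})$. For small $\eta$, \eqref{inexact} then gives $f(w_t)\le f(c)+d/\lambda\le f^*+2d/\lambda$.

Put $v:=\theta_{t+1}-\theta_t$. By \eqref{estimates}, $\|v\|_\Sigma=O(\eta)$ and $\|\Sigma v-(w_t-x)\|_x=O(\eta^2)$. Integrating the analogue of \eqref{b3} for $A$ gives $\|m(\theta_{t+1})-x-\Sigma v\|_x=O(\eta^2)$. Thus, $\|m(\theta_{t+1})-c\|_x=O(\eta^{3/2})$. By Lemma~\ref{lem:path}(i),
\[
\|c(\lambda_{t+1})-m(\theta_{t+1})\|_{m(\theta_{t+1})}\le2\eta+O(\eta^{3/2})\le4\eta.\qedhere
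\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:snapshot}]
Write $\lambda:=\lambda_t$, $c:=c(\lambda)$, $x:=m(\theta_t)$, and $\Delta:=5d/\lambda$. By \eqref{estimates} and Lemma~\ref{lem:step},
\[
f(w)\le f(w_t)+(d+2)/\lambda\le f^*+\Delta\qquad(w\in Q).
\]
Put $\alpha:=\eta/(4d)$ and $q:=(1-\alpha)c+\alpha w^*$. Lemma~\ref{lem:path}(iii) gives $\|q-c\|_c\le\eta$, so $\|q-x\|_x\le6\eta$ and $q\in E$. Moreover, $f(q)\le f(c)\le f(w_t)+d/\lambda$. By \eqref{estimates}, $q\in Q$.

Let $a:=\tilde w^s$ and $\beta:=\delta/d$. The set $q+(Q-q)/(1+\beta)$ lies in $Q$ and has relative volume $(1+\beta)^{-d}\ge1-\delta$. With at least this probability, $a':=a+\beta(a-q)$ lies in $Q$. In that case,
\[
\ip{g(a)}{a-q}\le\frac{f(a')-f(a)}\beta\le\frac\Delta\beta,\qquad
\ip{g(a)}{a-c}\ge f(a)-f(c)\ge-\Delta.
\]
Since $\alpha(a-w^*)=(a-q)-(1-\alpha)(a-c)$ and $\lambda\ge\lambda_{\max}$,
\[
\ip{g(a)}{a-w^*}\le\frac{2\Delta}{\alpha\beta}=\frac{40d^3}{\delta\eta\lambda}\le\frac B2.\qedhere
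\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gap}]
For any point $x$, write $x_k:=\ip{a_k}x$ and $x_0:=1$. Put $r_k:=\max\{x_{k-1}-x_k-\gamma,0\}$. Telescoping gives $\sum_kr_k\ge1-x_T-T\gamma\ge1/2$, so $\sum_kr_k^2\ge1/(4T)$.

If $z\in C_n$ and $\sigma_k=n$, then $r_k\le|x_{k-1}-z_{k-1}|+|x_k-z_k|$. Hence, $\sum_{k:\sigma_k=n}r_k^2\le4\dist(x,C_n)^2$. Summing over $n$ yields
\[
h(x)\ge\frac1{8N}\sum_kr_k^2\ge\frac1{32NT}=\mu_0T.
\]
On the other hand, $u_T$ lies in every $C_n$ and has norm $\sqrt T$, so $h^*\le\mu_0T/2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hide}]
Since $y\in W_j$, we have $\|Py\|\le T\gamma=1/4$. By \eqref{small}, $|\ip{a_k}y|\le\gamma/4$ for $k>j$. Thus, $y\in H_k$ for every $k\ge j+2$. As $\sigma_{j+1}\ne n$ and $W_j\subset W_T$, it follows that $y\in C_n$.

Let $\Pi$ be the orthogonal projector onto the span of $a_1,\dots,a_j$ and $P(x-y)$. By \eqref{small}, $\|\Pi a_k\|\le\gamma$ for $k>j$. For such $k$,
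\[
\Pi\bigl(u_k+(T-k)\gamma\B\bigr)\subset u_j+\bigl((k-j)+(T-k)\bigr)\gamma\B\subset W_j.
\]
For $k\le j$, the map $\Pi$ sends the $k$-th ball into itself. Hence, $\Pi W_T\subset W_j$. Since $\Pi$ also preserves $\ip{a_k}{\cdot}$ for $k\le j$, we have $\Pi C_n\subset C_n^j$. The vector $x-y$ lies in the range of $\Pi$, so every $z\in C_n$ satisfies
\[
\ip{x-y}{z-y}=\ip{x-y}{\Pi z-y}\le0.
\]
This characterizes $y$ as the projection of $x$ onto $C_n$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{AH} J. Abernethy and E. Hazan, Faster convex optimization: Simulated annealing with an efficient universal barrier, in Proc. ICML, 2016.
\bibitem{Katyusha} Z. Allen-Zhu, Katyusha: The first direct acceleration of stochastic gradient methods, J. Mach. Learn. Res., 18 (2018), no. 221.
\bibitem{AS} Y. Arjevani and O. Shamir, Dimension-free iteration complexity of finite sum optimization problems, in Adv. Neural Inf. Process. Syst. 29, 2016.
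\bibitem{AM} D. Azagra and C. Mudarra, An extension theorem for convex functions of class $C^{1,1}$ on Hilbert spaces, J. Math. Anal. Appl., 446 (2017), pp. 1167--1182.
\bibitem{Ball} K. Ball, An elementary introduction to modern convex geometry, in Flavors of Geometry, Cambridge University Press, 1997.
\bibitem{BE} S. Bubeck and R. Eldan, The entropic barrier: Exponential families, log-concave geometry, and self-concordance, Math. Oper. Res., 44 (2019), pp. 264--276.
\bibitem{BJLLS} S. Bubeck, Q. Jiang, Y. T. Lee, Y. Li, and A. Sidford, Complexity of highly parallel non-smooth convex optimization, in Adv. Neural Inf. Process. Syst. 32, 2019.
\bibitem{CJJS} Y. Carmon, A. Jambulapati, Y. Jin, and A. Sidford, Thinking inside the ball: Near-optimal minimization of the maximal loss, in Proc. COLT, 2021.
\bibitem{Chewi} S. Chewi, The entropic barrier is $n$-self-concordant, in Geometric Aspects of Functional Analysis, Springer, 2023.
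\bibitem{Clarkson} K. L. Clarkson, Las Vegas algorithms for linear and integer programming when the dimension is small, J. ACM, 42 (1995), pp. 488--499.
\bibitem{CB} C. Criscitiello and N. Boumal, Curvature and complexity: Better lower bounds for geodesically convex optimization, in Proc. COLT, 2023.
\bibitem{SAGA} A. Defazio, F. Bach, and S. Lacoste-Julien, SAGA: A fast incremental gradient method with support for non-strongly convex composite objectives, in Adv. Neural Inf. Process. Syst. 27, 2014.
\bibitem{DMR} Y. Demidovich, G. Malinovsky, and P. Richt\'arik, Streamlining in the Riemannian realm: Efficient Riemannian optimization with loopless variance reduction, preprint, arXiv:2403.06677, 2024.
\bibitem{Dong} S. Dong, H. Jiang, Y. T. Lee, S. Padmanabhan, and G. Ye, Decomposable non-smooth convex optimization with nearly-linear gradient oracle complexity, in Adv. Neural Inf. Process. Syst. 35, 2022.
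\bibitem{JLLS} A. Jambulapati, J. R. Lee, Y. P. Liu, and A. Sidford, Sparsifying generalized linear models, in Proc. STOC, 2024.
\bibitem{JZ} R. Johnson and T. Zhang, Accelerating stochastic gradient descent using predictive variance reduction, in Adv. Neural Inf. Process. Syst. 26, 2013.
\bibitem{KV} A. T. Kalai and S. Vempala, Simulated annealing for convex optimization, Math. Oper. Res., 31 (2006), pp. 253--266.
\bibitem{LZ} G. Lan and Y. Zhou, An optimal randomized incremental gradient method, Math. Program., 171 (2018), pp. 167--215.
\bibitem{SAG} N. Le Roux, M. Schmidt, and F. Bach, A stochastic gradient method with an exponential convergence rate for finite training sets, in Adv. Neural Inf. Process. Syst. 25, 2012.
\bibitem{LS} Y. T. Lee and A. Sidford, Path finding methods for linear programming, in Proc. FOCS, 2014.
\bibitem{LV06} L. Lov\'asz and S. Vempala, Fast algorithms for logconcave functions: Sampling, rounding, integration and optimization, in Proc. FOCS, 2006.
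\bibitem{LV07} L. Lov\'asz and S. Vempala, The geometry of logconcave functions and sampling algorithms, Random Structures Algorithms, 30 (2007), pp. 307--358.
\bibitem{Nem} A. Nemirovski, On parallel complexity of nonsmooth convex optimization, J. Complexity, 10 (1994), pp. 451--463.
\bibitem{Nesterov} Y. Nesterov, Introductory Lectures on Convex Optimization, Kluwer, 2004.
\bibitem{SKM} H. Sato, H. Kasai, and B. Mishra, Riemannian stochastic variance reduced gradient algorithm with retraction and vector transport, SIAM J. Optim., 29 (2019), pp. 1444--1472.
\bibitem{TKC} Q. Tran-Dinh, A. Kyrillidis, and V. Cevher, An inexact proximal path-following algorithm for constrained convex minimization, SIAM J. Optim., 24 (2014), pp. 1718--1745.
\bibitem{Vaidya} P. M. Vaidya, A new algorithm for minimizing convex functions over convex sets, Math. Program., 73 (1996), pp. 291--341.
\bibitem{WS} B. Woodworth and N. Srebro, Tight complexity bounds for optimizing composite objectives, in Adv. Neural Inf. Process. Syst. 29, 2016.
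\bibitem{ZRS} H. Zhang, S. J. Reddi, and S. Sra, Riemannian SVRG: Fast stochastic optimization on Riemannian manifolds, in Adv. Neural Inf. Process. Syst. 29, 2016.
\end{thebibliography}
\end{document}
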